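# Choosing Forests with Maximum Weighted Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each edge of a graph with $n$ vertices and $m$ edges carries a value and a positive weight. We seek a forest of exactly $r$ edges maximizing the ratio of total value to total weight. Eppstein and Hirschberg solved this problem in linear time when the graph is itself a forest, so that any $r$ edges may be chosen. For general graphs it includes the minimum ratio spanning tree problem, and the best published bound we know is $O(m\log m)$. We give a Las Vegas algorithm with expected time $O(m)$ for every graph and every $r$, provided the values and weights are polynomially bounded integers. For arbitrary real inputs we give a deterministic algorithm with time $O(m+c\log\log n)$, where $c$ is the number of edges lying on cycles. We also show that a constant number of feasibility tests need not allow a constant fraction of the edges to be eliminated.

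## 1 Introduction

Suppose we must pick a fixed number of projects, each with a revenue and a cost, so as to earn the best return on the money spent. If every selection is allowed, the algorithm of Eppstein and Hirschberg [10] finds the best one in linear time. Now let the projects be links of a network, and forbid selections that contain a cycle. Is linear time still enough?

To state the problem precisely, let $G$ be a multigraph with $n$ vertices and $m$ edges, without loops or isolated vertices. Edge $e$ has a *value* $v_e$ and a *weight* $w_e>0$. We write $v(T)$ and $w(T)$ for sums over an edge set $T$. Given a positive integer $r$, at most the size of a spanning forest, we want a forest $T$ of exactly $r$ edges maximizing

$$A(T)=\frac{v(T)}{w(T)}. \tag{1}$$

When $G$ is a forest this is the problem of [10]. When $G$ is connected and $r=n-1$, negating the values gives the *minimum ratio spanning tree* problem.

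Chandrasekaran [4] gave a polynomial algorithm for ratio spanning trees. Megiddo's parametric search [16], with Cole's refinement [7] and a linear time spanning tree subroutine, solves our problem in time $O(m\log m)$. For integers of magnitude at most $U$, Radzik's analysis of Newton's method [18] gives $O(m\log(mU))$. Linear bounds are known for ratio spanning trees in planar graphs [11] and dense graphs [12], and for a related problem on rooted subtrees [3]. For general graphs we know of no published improvement on $O(m\log m)$, even for polynomially bounded integers.

It is tempting to imitate [10] by making a constant number of feasibility tests, eliminating a constant fraction of the edges, and repeating. In graphs this plan fails, and our two algorithms get around the failure in different ways.

First, we speed up Newton's method by sampling. Between two exact spanning forest computations we make polynomially many approximate ones, each in sublinear time. An iteration then gains $\Omega(\log m)$ bits of accuracy. For integers of magnitude at most $U$, the exact optimum is found in expected time $O(m(1+\log U/\log m))$ on a word RAM. This is $O(m)$, and hence optimal, when $U=m^{O(1)}$.

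Second, we treat arbitrary real inputs, with unit-cost arithmetic as in [10]. We show that $O(\log\log n)$ tests always eliminate a constant fraction of the edges. The resulting deterministic algorithm takes time $O(m+c\log\log n)$, where $c\le m$ counts the edges on cycles. The case $c=0$ is the main theorem of [10].

Finally, we construct graphs for which no constant number of tests suffices. This limits the elimination method only. We leave open whether linear time is possible for all real inputs.

## 2 Feasibility testing and greedy forests

Given a real *score* for each edge, say that $e$ *beats* $e'$ if it has the larger score, or the same score and the smaller index. The maximum spanning forest $M$ consists of those edges $e$ whose endpoints are not connected by the edges that beat $e$. The $r$ best edges of $M$ form the *greedy forest*, which has maximum total score among all $r$-edge forests. Thus:

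(G) *An edge $e$ is in the greedy forest iff the edges that beat $e$ neither connect its endpoints nor contain a forest of $r$ edges.*

A maximum spanning forest can be found in linear time, using only comparisons on the scores. Karger, Klein, and Tarjan [14] achieve this in expectation. A deterministic algorithm follows from a recent decision tree bound of Khanna, Putterman, and Song together with the algorithm of Pettie and Ramachandran [17]; see [13, Lemma 3.3] for the statement and [13, Section 22] for a proof. We need the deterministic result only to make Theorem 2 deterministic. With [14] alone, all our time bounds hold in expectation. Linear time selection extracts the greedy forest from $M$.

As in [10], put $f_e(t)=v_e-tw_e$. Let $M(t)$ and $T(t)$ be the maximum spanning forest and greedy forest for these scores. Let $F(t)$ be the total score of $T(t)$, and let $t^*$ be the maximum of (1).

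**Lemma 1.** *$F$ is strictly decreasing, its root is $t^*$, and $T(t^*)$ is optimal. If $F(t)\ge0$ then $t\le A(T(t))\le t^*$. For $s<t$,*

$$(t-s)\,w(T(t))\le F(s)-F(t)\le (t-s)\,w(T(s)). \tag{2}$$

*In particular, $w(T(t))$ is nonincreasing in $t$.*

**Proof:** The score of a forest $T$ at time $t$ is $w(T)(A(T)-t)$, and $F$ is the maximum of these decreasing functions. This gives the first two assertions. For (2), compare $F(s)$ with the score of $T(t)$ at time $s$, and $F(t)$ with the score of $T(s)$ at time $t$. □

A *test* at $t$ computes the sign of $F(t)$, and so compares $t$ with $t^*$ in linear time.

## 3 Sampling the greedy forest

We will need to estimate sums over a greedy forest without computing the forest. Most edges of $M$ can be recognized by a short search from one endpoint. This idea comes from the sublinear spanning tree algorithm of Chazelle, Rubinfeld, and Trevisan [6].

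**Lemma 2.** *Suppose the adjacency lists and degrees of $G$ are stored, and that for each edge we can compute in constant time a score and a number $\lambda_e\in[0,\omega]$. Let $T$ be the greedy forest, and let $L\le m$ be a positive integer. In time $O(L^3\log^2m)$ we can estimate $\lambda(T)$ to within $7m\omega/L$, with failure probability at most $4/m^3$.*

**Proof:** The *volume* of a vertex set is the sum of its degrees in $G$. Call $e$ *visible* if, in the subgraph of edges that beat $e$, some endpoint of $e$ lies in a component that has volume at most $L$ and misses the other endpoint. We can decide this in time $O(L)$ by searching from each endpoint and giving up when the volume discovered exceeds $L$.

Every visible edge is in $M$. Call a component *large* if its volume exceeds $L$. An invisible edge of $M$ merges two large components in Kruskal's algorithm. The inclusion-minimal large components arising in that algorithm are disjoint, so there are at most $2m/L$ of them. The number of large components grows only when one of these appears, and it drops at each merger of two large components. Hence at most $2m/L$ edges of $M$ are invisible.

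Let $E_j$ consist of the $j$ best edges of $G$, and put $N_j=|M\cap E_j|$ and $\Lambda_j=\lambda(M\cap E_j)$. Draw $s=2L^2\lceil\log_2m\rceil$ edges uniformly and independently. Let $\hat N_j$ be $m/s$ times the number of draws that are visible and in $E_j$. Let $\hat\Lambda_j$ be $m/s$ times the sum of $\lambda_e$ over these draws.

By Hoeffding's inequality, $\hat N_j$ is within $m/L$ of its mean except with probability $2e^{-2s/L^2}\le2/m^4$. The same holds for $\hat\Lambda_j/\omega$. So, except with probability $4/m^3$, all $j$ satisfy

$$|\hat N_j-N_j|\le 3m/L,\qquad |\hat\Lambda_j-\Lambda_j|\le 3m\omega/L .$$

Let $j$ be the least index with $\hat N_j\ge r$, or $j=m$ if there is none. We output $\hat\Lambda_j$, which can be read from the sorted sample without knowing $j$. In both cases $N_j\ge r-3m/L$, and $\hat N_{j-1}<r$ gives $N_j\le r+3m/L+1$. Since $M\cap E_j$ and $T$ are both initial segments of $M$, they differ in at most $4m/L$ edges. The total error is therefore at most $7m\omega/L$. The time is $O(sL+s\log s)$. □

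## 4 Randomized linear time

In this section the inputs are integers with $|v_e|\le U$ and $1\le w_e\le U$. Put $p=\lfloor m^{1/40}\rfloor$. We assume $p\ge400$, since graphs of bounded size can be handled by exhaustive search. No attempt is made to obtain practical constants.

Suppose we have reached a point $a<t^*$, and write

$$h=F(a)>0,\qquad g=w(T(a)).$$

Newton's method would advance by $h/g$. We instead survey $F$ over an interval $p$ times as long, with error $O(h/p)$. Either this brings us close to the root, or the slope of $F$ falls sharply across the interval. Following Radzik [18], we measure progress by the product $hg$. Looking beyond the Newton point, with exact evaluations, also appears in [8].

The obstacle to sampling is that a few edges may account for most of $g$. We therefore put

$$\omega=gp^5/m,$$

and call an edge *light* if $w_e<\omega$ and *heavy* otherwise. The forest $T(a)$ has at most $m/p^5$ heavy edges.

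For a light edge, set $u_e=0$ and $\lambda_e=w_e$. For a heavy edge, set $\lambda_e=0$, and obtain $u_e$ by rounding $\min(w_e,2g)$ down to the nearest number of the form $\omega2^ij/p^2$, with integers $i\ge0$ and $p^2\le j<2p^2$. Then $u_e$ takes $O(p^2\log m)$ distinct values. The rounding depends only on the integer $\lfloor p^2\min(w_e,2g)/\omega\rfloor\le m$, so a table performs all the roundings in time $O(m)$. Define

$$\Phi(x,z)=\max_T\sum_{e\in T}\bigl(f_e(a)-xu_e-z\lambda_e\bigr), \tag{3}$$

where $T$ ranges over $r$-edge forests. We show that $\Phi(x,x)$ approximates $F(a+x)$, that $\Phi(x,0)$ can be computed in a small graph, and that the difference between them can be sampled.

**Lemma 3.** *For $x\ge0$ we have $F(a+x)\le\Phi(x,x)\le F(a+x)+xg/p^2$.*

**Proof:** Let $\bar w_e=\min(w_e,2g)$, and consider the scores $f_e(a)-x\bar w_e$. At $x=0$ their greedy forest is $T(a)$, which has $\bar w$-weight $g$. By Lemma 1 applied to these scores, their greedy forest at any $x\ge0$ has $\bar w$-weight at most $g$. It therefore contains no edge with $\bar w_e\ne w_e$. Since also $\bar w_e\le w_e$, the maximum total score is exactly $F(a+x)$.

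With $\delta=1/p^2$ we have $\bar w_e/(1+\delta)\le u_e+\lambda_e\le\bar w_e$. Hence

$$F(a+x)\le\Phi(x,x)\le F\bigl(a+x/(1+\delta)\bigr).$$

By (2), the outer terms differ by at most $\delta xg$. □

The next lemma keeps one forest from each group of edges, as in sparsification [9].

**Lemma 4.** *After $O(m)$ preprocessing, $\Phi(x,0)$ can be computed for any $x\ge0$ in time $O(mp^{-3}\log m)$.*

**Proof:** Let $B$ be the set of light edges of $T(a)$, and let $r'=r-|B|\le m/p^5$. Passing from $(0,0)$ to $(x,0)$ in (3) preserves the scores in $B$ and raises no score. So the set of edges beating a member of $B$ can only shrink, and by (G) the greedy forest still contains $B$. Thus $\Phi(x,0)$ is the score of $B$ plus the best score of an $r'$-edge forest in the contracted graph $G/B$.

Group the edges of $G/B$ by their value of $u_e$. Within a group the order does not depend on $x$. Compute a maximum spanning forest of each group and keep its $r'$ best edges, or all of them if there are fewer. This takes $O(m)$ time in total. An edge that is not kept fails condition (G), for $G/B$ and $r'$, already because of its own group. So the greedy forest of $G/B$ always lies among the $O(r'p^2\log m)$ kept edges, and we find it in time linear in their number. □

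**Lemma 5.** *For $x\ge0$, we can estimate $\Phi(x,0)-\Phi(x,x)$ to within $8xg/p^2$ in time $O(p^{28}\log^2m)$, with failure probability at most $4p^7/m^3$.*

**Proof:** Put $L=p^7$, so that $m\omega/L=g/p^2$. Let $z_i=ix/L$, and let $T_i$ be the greedy forest for the scores in (3) at $(x,z_i)$. The argument for (2) gives

$$\frac xL\lambda(T_{i+1})\le\Phi(x,z_i)-\Phi(x,z_{i+1})\le\frac xL\lambda(T_i).$$

Sum over $0\le i<L$. The resulting upper and lower bounds differ by $(x/L)(\lambda(T_0)-\lambda(T_L))\le xm\omega/L$. Hence $(x/L)\sum_{i<L}\lambda(T_i)$ is within $xg/p^2$ of the desired quantity. Estimating its $L$ terms by Lemma 2 adds an error of at most $7xg/p^2$. □

Subtracting the estimate of Lemma 5 from $\Phi(x,0)$ gives a number $\hat F(a+x)$. Unless the sampling fails,

$$|\hat F(a+x)-F(a+x)|\le 9h/p\qquad\text{for }0\le x\le ph/g. \tag{4}$$

Figure 1 shows how these estimates are used.

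```
SampledNewton(G, r):
    a ← A(T(0))
    while F(a) > 0 do
        h ← F(a);  g ← w(T(a))
        round the weights and preprocess as in Lemma 4
        for j ← 0 to p² do
            t_j ← a + jh/(pg)
            estimate F(t_j) using Lemmas 4 and 5
        j ← largest index with estimate ≥ 9h/p, or 0 if none
        a ← max{a, A(T(t_j))}
    return T(a)
```

Figure 1. Newton's method with sampled look-ahead.

**Lemma 6.** *An iteration takes time $O(m)$ and never increases $\Pi=F(a)\,w(T(a))$. With probability at least $1/2$ it multiplies $\Pi$ by at most $19/p$.*

**Proof:** The estimates take time $O(mp^{-1}\log m+p^{30}\log^2m)=O(m)$, and the remaining work is linear. The point $a$ never decreases. It is always the average of some $r$-edge forest, so $a\le t^*$. By Lemma 1, both factors of $\Pi$ are nonnegative and nonincreasing.

With probability at least $1-4p^7(p^2+1)/m^3\ge1/2$, all estimates satisfy (4). The chosen index then has $F(t_j)\ge0$, so by Lemma 1 the new value of $a$ is at least $t_j$. It suffices to bound $\Pi$ at $t_j$.

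If $j<p^2$, then $\hat F(t_{j+1})<9h/p$, so $F(t_{j+1})<18h/p$. By (2), $F(t_j)<19h/p$, and $w(T(t_j))\le g$.

If $j=p^2$, then $t_j-a=ph/g$, and (2) gives $(ph/g)\,w(T(t_j))\le h-F(t_j)\le h$. So $w(T(t_j))\le g/p$, and $F(t_j)\le h$. □

**Theorem 1.** *Let the values and weights be integers of magnitude at most $U$, with positive weights. On a word RAM with $\Omega(\log(mU))$-bit words, the algorithm of Figure 1 finds an $r$-edge forest of maximum weighted average in expected time $O(m(1+\log U/\log m))$. Its answer is always correct. For $U=m^{O(1)}$ the expected time is $O(m)$.*

**Proof:** The algorithm stops only when $F(a)=0$, so Lemma 1 gives correctness.

Initially $|a|\le U$, so $\Pi\le2mU^2\cdot mU$. The denominator of $a$ is always at most $mU$. Thus $F(a)>0$ implies $F(a)\ge1/(mU)$, and so $\Pi\ge1/(mU)$. Since $19/p\le p^{-1/2}$, the decrease in Lemma 6 can occur only $O(\log(mU)/\log p)=O(1+\log U/\log m)$ times. The expected number of iterations is at most twice as large.

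Within an iteration, all scores are rationals with a common denominator. Their numerators and this denominator have $O(\log(mU))$ bits, and so do those of the other numbers computed. Lengths do not accumulate, because each iteration starts from the average of a forest. Each arithmetic operation therefore takes constant time. □

## 5 Comparisons at the unknown optimum

We now allow arbitrary real inputs. We maintain an open interval $I$ containing $t^*$, called the *window*, which initially is the whole line. A test at a point of $I$ either finds $t^*$, ending the search, or shrinks $I$ to one side of that point.

Write $e\succ e'$ if $e$ beats $e'$ at every $t\in I$. This relation is transitive and persists as $I$ shrinks. A pair of edges is *resolved* if it is related in one direction or the other. A pair is unresolved exactly when its two lines have different slopes and cross within $I$.

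Given a weighted list of pairs, a test at the weighted median of the unresolved crossing times at least halves the unresolved weight [7, 16]. So $O(1)$ tests, and further time linear in the length of the list, reduce the unresolved weight to any fixed fraction of the total.

We use this to split many sets at once into a better and a worse part. We need the following theorem of Matoušek [15], see also [5]. Suppose the traces of a set system on any $k$ of its $N$ points can be listed in time $k^{O(1)}$. Then for fixed $\delta>0$ one can find deterministically, in time $O(N)$, a *$\delta$-approximation* of size $O(1)$. This is a nonempty subset $R$ of the points such that $|P\cap R|/|R|$ is within $\delta$ of $|P|/N$ for every set $P$ of the system.

**Lemma 7.** *Fix $\theta,\epsilon\in(0,1)$. Let $Z_1,\dots,Z_s$ be edge sets, possibly overlapping, each of size at least $3/\epsilon$ and with total size $N$. With $O(1)$ tests and $O(N)$ further time we can split some of them, of total size at least $(1-\epsilon)N$. To split $Z_i$ means to find disjoint $X_i,Y_i\subseteq Z_i$ with*

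$$|X_i|\ge(\theta-\epsilon)|Z_i|,\qquad|Y_i|\ge(1-\theta-\epsilon)|Z_i|,$$

*such that $x\succ y$ for all $x\in X_i$ and $y\in Y_i$.*

**Proof:** Put $\delta=\epsilon/3$. Consider the set system on $Z_i$ formed by the initial segments of its orderings at all times $t$. Any $k$ edges have $O(k^2)$ orderings, which can be listed in polynomial time. So we can find a $\delta$-approximation $R_i$ of constant size.

Give each pair within $R_i$ weight $|Z_i|$. The total weight is $O(N)$, and $O(1)$ tests reduce the unresolved weight to at most $\epsilon N/2$. Abandon the sets whose $R_i$ is not completely ordered. They have total size at most $\epsilon N/2$.

In each remaining set, take as *pivot* the $\lceil\theta|R_i|\rceil$th best edge of $R_i$. Let $P$ be the initial segment of $Z_i$ at time $t^*$ that ends with the pivot. The approximation property, applied to $P$ and to $P$ without the pivot, gives

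$$(\theta-\delta)|Z_i|\le|P|\le(\theta+\delta)|Z_i|+1\le(\theta+2\delta)|Z_i|.$$

Pair the pivot with every other member of $Z_i$. With $O(1)$ tests, leave at most $\delta\epsilon N/2$ of all these pairs unresolved. Abandon the sets having more than $\delta|Z_i|$ unresolved pairs. They too have total size at most $\epsilon N/2$. In the others, let $X_i$ consist of the pivot and the edges $\succ$ it, and let $Y_i$ consist of the edges $y$ with pivot $\succ y$. These sets omit at most $\delta|Z_i|$ members of $P$ and of its complement, respectively. □

## 6 Pruning edges from cycles

Call an edge $e$ of a graph $H$ *redundant* if its endpoints are joined by a path of edges $\succ e$. Deleting all redundant edges leaves the maximum spanning forest unchanged throughout the window. In this section $H$ has $\mu$ edges and $\nu$ vertices, with $\mu\ge D\nu$ for a sufficiently large absolute constant $D$. We will find $\mu/8$ redundant edges.

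The cycles of $H$ may all be long. We shorten them by gathering vertices into clusters until many edges become loops or parallel pairs. The invariant for the clusters is adapted from the spanner algorithm of Baswana and Sen [1], and their doubly exponential growth resembles that in [2]. Our added difficulty is that the edge order is only partly known. Edges that cannot be handled in one round stay behind and try again in the next.

We maintain multigraphs $H_0,H_1,\dots$, called *levels*, with node sets $V_i$ and edge sets $E_i$. The $E_i$ are disjoint sets of edges of $H$. Each node has a *root*, which is a vertex of $H$. Each endpoint of an edge in $E_i$ is attached to a node in $V_i$, subject to this invariant:

(P) *If an endpoint $x$ of $e$ is attached to a node $\alpha$, then $x$ is joined in $H$ to the root of $\alpha$ by a possibly empty path of edges $\succ e$.*

Initially $H_0=H$, each vertex is its own root, and the other levels are empty. By (P), a loop in any level is redundant. By (P) and transitivity, if $e$ and $e'$ are parallel in a level and $e'\succ e$, then $e$ is redundant. To *clean* the levels, we move loops and disjoint pairs of parallel edges to a *pool* until every level is a simple graph.

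Put

$$d_0=\lfloor\mu/(1000\nu)\rfloor,\qquad d_{i+1}=\lfloor d_i^{3/2}\rfloor .$$

Level $i$ is *busy* if it has edges and $|E_i|\ge100d_i|V_i|$.

A round begins by listing, in each busy level $i$, the nodes $\alpha$ of degree at least $d_i$. We apply Lemma 7 once to all their sets $Z_\alpha$ of incident edges, with $\theta=1/20$ and $\epsilon=1/100$. A node whose set is split has $|X_\alpha|\ge d_i/25$ and $|Y_\alpha|\ge0.94|Z_\alpha|$. An edge is *ready* if both its nodes are split and it belongs to both their sets $Y_\alpha$.

To *promote* level $i$, find a set $S\subseteq V_i$ such that every split node $\alpha$ has an edge $e_\alpha\in X_\alpha$ leading to a node $s(\alpha)\in S$. Add a new copy of each node of $S$, with the same root, to $V_{i+1}$. Then move each ready edge $\alpha\beta$ to level $i+1$, attaching its endpoints to the copies of $s(\alpha)$ and $s(\beta)$. All promotions in a round are computed from the levels as they stood at its start. Figure 2 gives the procedure.

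```
Prune(H):
    initialize and clean the levels
    while the busy levels hold at least μ/4 edges do
        split the high-degree nodes of the busy levels
        promote each busy level in which
            at least half the edges are ready
        clean the levels
    use one test to resolve at least half the pairs in the pool
    return the loops in the pool and the loser of each resolved pair
```

Figure 2. Finding redundant edges.

**Lemma 8.** *Promotion preserves (P). It can be performed in time $O(|E_i|)$ with $|S|\le|V_i|\,d_i^{-3/4}$.*

**Proof:** Let a ready edge $e$ have endpoint $x$ attached to $\alpha$. By (P), we can walk from $x$ to the root of $\alpha$ on edges $\succ e$. By (P) for $e_\alpha$, we can continue to the root of $s(\alpha)$ using $e_\alpha$ and edges $\succ e_\alpha$. Since $e_\alpha\in X_\alpha$ and $e\in Y_\alpha$, all these edges are $\succ e$.

The level is simple, so each split node reaches at least $q=\lceil d_i/25\rceil$ distinct neighbors through $X_\alpha$. Choose $S$ greedily, each time taking a node that lies in the most neighbor sets not yet hit. By averaging, each choice hits at least a fraction $q/|V_i|$ of those sets. After $\lceil(|V_i|/q)\ln q\rceil$ choices, at most $|V_i|/q$ sets remain. As $q\le|V_i|$, we obtain $|S|\le|V_i|(2+\ln q)/q$, which is within the stated bound for large $D$. Keeping the nodes in buckets by their current counts makes the greedy procedure linear. □

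**Lemma 9.** *At all times $|V_{i+1}|\le\mu/(50d_i^{7/4})$ for every $i\ge0$, and the levels that are not busy hold at most $\mu/4$ edges in total.*

**Proof:** A promotion of level $i$ moves at least $|E_i|/2\ge50d_i|V_i|$ edges and creates at most $|V_i|d_i^{-3/4}$ nodes. It therefore creates at most one node per $50d_i^{7/4}$ edges moved. No edge leaves level $i$ twice, which proves the first claim.

If level $i+1$ is not busy, it holds at most $100d_{i+1}|V_{i+1}|\le2\mu d_i^{-1/4}$ edges. If level $0$ is not busy, it holds at most $100d_0\nu\le\mu/10$. For large $D$ these bounds sum to at most $\mu/4$. □

**Lemma 10.** *Let $\ell=1+\log_2\bigl(\log\mu/\log(\mu/\nu)\bigr)$. The procedure of Figure 2 finds at least $\mu/8$ redundant edges, using $O(\ell)$ tests and $O(\ell\mu)$ further time.*

**Proof:** Suppose the busy levels hold $b\ge\mu/4$ edges at the start of a round. At most $0.01b$ of these edges meet a node of degree below its level's $d_i$. The sets $Z_\alpha$ have total size at most $2b$. So at most $0.02b$ edges meet a listed node that was not split, and at most $0.12b$ lie in $Z_\alpha\setminus Y_\alpha$ for a split node $\alpha$. Thus at most $0.15b$ of the $b$ edges are not ready.

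The busy levels that are not promoted therefore hold at most $0.3b$ edges. It follows that at least $0.55b\ge\mu/8$ edges move up a level.

For large $D$ we have $d_0\ge\sqrt{\mu/\nu}$ and $d_{i+1}\ge d_i^{4/3}$. A busy level has $d_i\le\mu$, so only $O(\ell)$ levels ever receive edges. Each edge moves $O(\ell)$ times, and hence there are $O(\ell)$ rounds. By Lemma 9 there are $O(\mu)$ nodes in all. So each round uses $O(1)$ tests and $O(\mu)$ further time, with cleaning done by radix sorting.

When the loop ends, Lemma 9 shows that the pool holds at least $\mu/2$ edges. We return all its loops and one edge from at least half of its pairs. That is at least a quarter of the pool. □

## 7 A deterministic algorithm for real inputs

We combine pruning with two older ideas: contraction in the manner of Borůvka when the graph is sparse, and the elimination method of [10] for edges already known to lie in $M(t)$.

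The algorithm keeps a minor $H$ of $G$, a list $Z$ of *free* edges, an integer $k\ge0$, and a linear function $\psi$. Let $M_H(t)$ be the maximum spanning forest of $H$. The invariant is that, for all $t\in I$,

$$F(t)=\psi(t)+\bigl(\text{total score of the $k$ best edges of } Z\cup M_H(t)\bigr). \tag{5}$$

Initially $Z$ contains the bridges of $G$, the graph $H$ contains the other $c$ edges, $k=r$, and $\psi=0$. Loops and isolated vertices are discarded from $H$ whenever they appear. Let $\mu$ and $\nu$ count the edges and vertices of $H$, and let $z=|Z|$. By (5), a test takes time $O(1+\mu+z)$.

```
RealAverage(G, r):
    initialize I, H, Z, k, ψ
    while μ > 0 or z ≥ 300 do
        if z ≥ 5μ + 300 then shorten Z by Lemma 11
        else if μ < Dν then contract edges of H by Lemma 12
        else delete from H the edges returned by Prune(H)
    resolve all pairs in Z
    t* ← root of the linear function (5)
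    return T(t*), computed in G
```

Figure 3. The algorithm for real inputs. If a test finds $t^*$, it skips to the last line.

**Lemma 11.** *If $z\ge5\mu+300$, then in time $O(z)$ we can remove at least $0.24z$ edges from $Z$ while preserving (5).*

**Proof:** Apply Lemma 7 to the single set $Z$, with $\epsilon=1/100$. Being the only set, it must be split.

If $k\le z/2$, use $\theta=3/4$. Every edge of $Y$ is beaten throughout $I$ by at least $0.74z\ge k$ edges of $Z$. We may therefore delete $Y$, and $|Y|\ge0.24z$.

If $k>z/2$, use $\theta=1/4$. Every edge of $X$ beats all of $Y$, so its position in $Z\cup M_H(t)$ is at most $0.26z+\mu<k$. Thus $X$ is among the $k$ best edges throughout $I$. Add its score to $\psi$, subtract $|X|$ from $k$, and remove it from $Z$. Here $|X|\ge0.24z$. □

**Lemma 12.** *If $0<\mu<D\nu$, then $O(1)$ tests and $O(\mu)$ further time move at least $\mu/(8D)$ edges from $H$ to $Z$ while preserving (5).*

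**Proof:** At least $\nu/2$ vertices have degree at most $4D$. List the $O(\nu)$ pairs of edges that meet at each such vertex, and make $O(1)$ tests to leave at most $\nu/4$ entries of the list unresolved. Then at least $\nu/4$ vertices have an incident edge that is $\succ$ all their other edges. These edges belong to $M_H(t)$ throughout $I$, and at least $\nu/8$ of them are distinct. Contracting them in $H$ and adding them to $Z$ leaves $Z\cup M_H(t)$ unchanged. □

**Theorem 2.** *For arbitrary real values and positive real weights, with unit-cost real arithmetic, an $r$-edge forest of maximum weighted average can be found deterministically in time $O(m+c\log\log n)$, where $c$ is the number of edges lying on cycles.*

**Proof:** Each step of Figure 3 preserves (5). When the loop ends, $H$ is empty and $Z$ has constant size. Once its pairs are resolved, $F$ is linear on $I$, and its root is $t^*$. By Lemma 1 the returned forest is optimal.

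Each use of Lemma 11 takes time proportional to the number of edges it removes for good. These steps cost $O(m)$ in total.

In every other step $z=O(\mu)$, so a test costs $O(\mu)$. Contraction then takes time $O(\mu)$ and pruning takes $O(\ell\mu)$. If $\mu\ge\nu^2$ then $\ell\le2$, and otherwise $\log\mu<2\log n$, so $\ell=O(\log\log n)$. Each such step reduces $\mu$ by a constant factor, and no step increases it. Since $\mu$ starts at $c$, these steps cost $O(c\log\log n)$ in total. □

The same algorithm also covers the planar and dense cases studied for spanning trees in [11, 12], now for every $r$.

**Corollary 1.** *The algorithm of Theorem 2 takes time $O(m)$ if $G$ is planar, or if $m\ge n^{1+\gamma}$ for a fixed $\gamma>0$.*

**Proof:** If $G$ is planar, so is $H$. After cleaning, level $0$ has fewer than $3\nu$ edges and is not busy, so the loop of Figure 2 is never entered.

If $m\ge n^{1+\gamma}$, pruning steps with $\mu\ge n^{1+\gamma/2}$ have $\ell=O(1)$. The remaining pruning steps cost $O(n^{1+\gamma/2}\log\log n)=O(m)$ in total. □

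## 8 Limits of elimination

Theorem 2 would be linear if Lemma 10 needed only a constant number of rounds. We show that no choice of tests can achieve this. The construction is an iterated replacement product.

**Theorem 3.** *For all integers $N\ge0$ and $d\ge1$ there is a connected $d$-regular multigraph, with real values and positive weights, such that for each $j=1,\dots,N$ every edge belongs to $M(t)$ for some $t\in(j-1,j)$.*

**Proof:** Adding a common constant to all weights does not change $M(t)$, so we may ignore their signs. We use induction on $N$, for all $d$ at once. For $N=0$, take $d$ parallel edges.

Assume the statement for $N$. Let $G_0$ be a single vertex. If $G_{i-1}$ has $s$ vertices, take an $s$-regular example $K_i$ for $N$. Form $G_i$ by replacing each vertex of $K_i$ with a copy of $G_{i-1}$, attaching its $s$ edges to distinct vertices of the copy. Give the edges that come from $K_i$ color $i$.

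The graph $G_d$ is connected and $d$-regular, and each color is a perfect matching. Contracting the colors below $i$ turns color $i$ into disjoint copies of $K_i$. Index the edges of each copy in their original relative order.

Choose $N<\tau_1<\dots<\tau_d<N+1$, and define the linear functions $q_i(t)=t^2-(t-\tau_i)^2$. Then $q_1>\dots>q_d$ on $[0,N]$, while $q_i$ is strictly largest at $\tau_i$. Give each edge of color $i$ its score function from $K_i$ plus $Cq_i(t)$, with $C$ sufficiently large.

For $t\in[0,N]$, Kruskal's algorithm processes the colors in increasing order. From each copy of $K_i$ it selects the same edges as it would in $K_i$ alone. This handles the first $N$ intervals. At time $\tau_i$, color $i$ comes first and is a matching, so all its edges are selected. This handles $(N,N+1)$. □

Take $r=n-1$ and $N=2^b$. If the window contains $j$ of these intervals, one outcome of any test leaves at least $\lfloor j/2\rfloor$ of them intact. So for some sequence of outcomes, an interval survives $b$ tests. Every edge is then used somewhere in the window, and fewer than $2m/d$ edges are used throughout it. Since $b$ and $d$ are arbitrary, no constant number of tests guarantees a window in which a constant fraction of the edges is always chosen or always omitted.
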